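# Sharp a posteriori error estimates for deep learning methods for fully nonlinear PIDEs and coupled FBSDEs with infinitely many jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy guaranteed by a small loss in the deep FBSDE method for parabolic integro-differential equations (PIDEs) whose nonlinearity acts on a jump operator of order $\alpha\in(0,1)$. Let $\delta$ bound the sum of the time step and the loss. For a pair of clipped networks that receive both the forward and the backward variable, the largest possible error is asymptotic to $J(\log 1/\delta)^{-(1-\alpha)/\alpha}$. We identify the constant $J$ through an auxiliary sublinear PIDE. The result holds for smooth coupled systems in any dimension and on any time horizon. For additive elliptic noise, removing the backward variable from the inputs improves the bound to $\delta^{(1-\alpha)/(2-\alpha)-o(1)}$, and using a single network improves it to $\delta^{1/2-o(1)}$. Both exponents are optimal.

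**Key words.** parabolic integro-differential equations, forward-backward stochastic differential equations with jumps, deep learning, a posteriori error estimates, logarithmic stability

**AMS subject classifications.** 60H35, 65C30, 65M15, 60G52, 35R09

## 1. Introduction

This paper asks what the training loss of the deep FBSDE method says about its error when the equation is fully nonlinear in its nonlocal part.

The method goes back to E, Han and Jentzen [5]. It simulates the backward equation forward in time, represents the martingale integrands by neural networks, and minimizes the mean square mismatch at the terminal time. It is justified by a posteriori estimates, proved by Bender and Steiner [3] for decoupled Brownian equations and by Han and Long [8] under weak coupling. Jiang and Li [10] and Bender and Flierl [2] replaced weak coupling by regularity of the associated PDE.

Wang, Wang, Li, Gao and Fu [17] extended the method to coupled forward-backward equations with jumps (FBSDEJs). They use one network for the gradient and another for the jump integrand $U$, both with input $(X,Y)$, and their estimate has the form
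$$
\text{squared error}\le C\,(h^{1-\epsilon}+\mathrm{Loss}).\tag{1.1}
$$
The driver depends on $U$ through $\Gamma=\int U\gamma\,d\lambda$, where $\lambda$ is a Lévy measure. The classical theory [1] requires $|\gamma(e)|\le C(1\wedge|e|)$, whereas [17] only asks that $\gamma$ be bounded. This admits the weight $\gamma\equiv1$ together with an infinite measure $\lambda$. The nonlinearity then acts on an operator of the same order as the jump generator. However, the proof of (1.1) uses $\int\gamma^2d\lambda<\infty$ (see [17, Lemma 4.2]), and the experiments there have finite $\lambda$.

Later work leaves this case open. Gnoatto, Oberpriller and Picarelli [7] take $\gamma\equiv1$ and a single network. They reduce infinite activity to finite activity by truncation, and their finite activity constants depend on the total mass of the measure. Feng and Garry [6] prove two-sided estimates with infinite activity for coefficients that are Lipschitz in $U\in L^2(\lambda)$, which here again means $\gamma\in L^2(\lambda)$. Jakobsen and Mazid [9] treat unbounded Lévy measures with a different, multistep scheme.

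The difficulty is that linearizing the equation multiplies the jump intensity by a factor $1+a$. For infinite $\lambda$, such a change of law is singular [15, §33]. This is why representation formulas for fully nonlinear PIDEs use nondominated families of measures [4, 12]. The loss is computed under one measure only, so it is not clear that it controls anything.

We show that it does control the error, but only logarithmically, and we compute the worst error up to a factor $1+o(1)$. In particular, for every equation satisfying our assumptions there are networks with loss at most $h^{1-\epsilon}$ and error of order $(\log1/h)^{-(1-\alpha)/\alpha}$. The reason is that a network which receives $Y$ can detect its own error. It can then use the small jumps to cancel that error before the terminal time, while adding almost no variance. For additive elliptic noise we prove that removing this input restores algebraic rates. Logarithmic stability under an a priori bound is familiar from ill-posed problems [11]. Here it occurs for well-posed equations and is caused by the loss function.

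Section 2 describes the scheme, and Section 3 states the assumptions and results. Section 4 constructs barrier functions. Section 5 uses them to prove the logarithmic estimates, and Section 6 treats the other architectures. Section 7 contains explicit examples, and Section 8 concludes.

## 2. Deep learning schemes for fully nonlinear PIDEs and coupled FBSDEJs

### 2.1. The PIDE and the FBSDEJ

Let $E=\mathbb R^d\setminus\{0\}$, write $e=r\vartheta$ in polar coordinates, and put $\rho(e)=1\wedge|e|$. We take $\gamma\equiv1$ and
$$
\lambda(de)=r^{-1-\alpha}\,dr\,\varsigma(d\vartheta),\qquad 0<\alpha<1,
$$
where $\varsigma$ is a measure on the unit sphere with mass $|\varsigma|\in(0,\infty)$. For $s\ge1$,
$$
\lambda(|e|>1/s)=\frac{|\varsigma|}{\alpha}s^\alpha,\qquad \int_E(1\wedge s\rho)\,d\lambda=\frac{|\varsigma|}{\alpha(1-\alpha)}s^\alpha.\tag{2.1}
$$
Given coefficients $b,\sigma$ and $\beta(\cdot,e)$ depending on $(t,x,y)$, define for a function $\psi(t,x)$
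$$
\Delta^y_e\psi=\psi(t,x+\beta(t,x,y,e))-\psi(t,x),\qquad B^y\psi=\int_E\Delta_e^y\psi\,\lambda(de),
$$
$$
\mathcal L^y\psi=\tfrac12\mathrm{Tr}(\sigma\sigma^{\mathsf T}\nabla^2\psi)+b\cdot\nabla\psi+\int_E(\Delta^y_e\psi-\beta\cdot\nabla\psi)\,\lambda(de).
$$
We consider the equation
$$
\partial_tu+\mathcal L^uu+f(t,x,u,\sigma^{\mathsf T}\nabla u,B^uu)=0,\qquad u(T,\cdot)=g.\tag{2.2}
$$
Let $W$ be a $d$-dimensional Brownian motion and $\tilde\mu$ an independent compensated Poisson measure with intensity $\lambda(de)dt$. The associated FBSDEJ is
$$
\begin{aligned}
dX^*_t&=b\,dt+\sigma\,dW_t+\int_E\beta\,\tilde\mu(de,dt),&X_0^*&=x_0,\\
dY^*_t&=-f\Big(t,X^*_t,Y^*_t,Z^*_t,\int_EU^*_t\,d\lambda\Big)dt+Z^*_t\cdot dW_t+\int_EU^*_t\,\tilde\mu(de,dt),\quad&Y_T^*&=g(X_T^*),
\end{aligned}
$$
with $b,\sigma,\beta$ evaluated at $(t,X^*_{t-},Y^*_{t-})$. By its solution we mean the one given by Itô's formula, for which $Y^*_t=u(t,X_t^*)$.

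### 2.2. Time discretization and networks

Let $h=T/N$, $t_n=nh$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\tilde\mu_n(de)=\tilde\mu(de,(t_n,t_{n+1}])$. Starting from $X_0=x_0$ and a trainable number $Y_0$, set
$$
\begin{aligned}
X_{n+1}&=X_n+hb+\sigma\Delta W_n+\int_E\beta\,\tilde\mu_n(de),\\
Y_{n+1}&=Y_n-hf(t_n,X_n,Y_n,Z_n,\Gamma_n)+Z_n\cdot\Delta W_n+\int_EU_n(e)\,\tilde\mu_n(de).
\end{aligned}\tag{2.3}
$$
Here $b,\sigma,\beta$ are evaluated at $(t_n,X_n,Y_n)$, and $\Gamma_n=\int U_n\,d\lambda$. The control $Z_n$ is a ReLU network of $(X_n,Y_n)$, and $U_n(e)$ is a ReLU network of $(X_n,Y_n,e)$. Both may have any size. This is the scheme of [17], in the version with $f$ evaluated at $Y_n$. The objective is
$$
\mathrm{Loss}=\mathbb E|Y_N-g(X_N)|^2.
$$

We project the outputs so that $(Z_n,U_n)$ belongs to
$$
\mathcal K=\{(z,U):\ |z|\le K,\ |U(e)|\le K\rho(e)\text{ for all }e\}.
$$
A projection of this kind is used for $Z$ in [2]. Without a bound on $U$, the loss gives no information about $Y_0$ (Section 7.3). All our upper bounds hold for arbitrary Borel functions with values in $\mathcal K$ in place of networks.

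## 3. Assumptions and main results

We write $C_b^\infty$ for the bounded functions with bounded derivatives of all orders, and $v$ for the last argument of $f$. Fix $\nu\in(0,1)$ and put
$$
p=\frac{1-\alpha}{\alpha},\qquad q=\frac1p.
$$

**Assumption 1.**

(i) The functions $b,\sigma,g$ are in $C_b^\infty$. So is $f$ when $(z,v)$ is restricted to a bounded set.

(ii) For all $i,j\ge0$, $|\partial^i_{(t,x,y)}(r\partial_r)^j\beta(t,x,y,r\vartheta)|\le C_{ij}(1\wedge r)$. Moreover, $r^{-1}\beta(t,x,y,r\vartheta)\to\beta_0(t,x,y,\vartheta)$ uniformly as $r\downarrow0$.

(iii) Equation (2.2) has a solution $u\in C_b^\infty$, and for all $t,x,y,e$,
$$
|\sigma(t,x,y)^{\mathsf T}\nabla u|\le K-\nu,\qquad|\Delta_e^yu|\le(K-\nu)\rho(e).
$$

For example, $\beta=e(1+|e|^\alpha)^{-1/\alpha}$ produces stable jumps restricted to the unit ball. The inequalities in (iii) say that the projection leaves room around the exact controls.

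The next assumption says that the linearized equation has a nonnegative jump intensity.

**Assumption 2.** $\partial_vf\ge-1$.

For the exact asymptotics we need a strict inequality, and $f$ must actually depend on $v$.

**Assumption 3.** $\partial_vf\ge-1+\nu$, and $a(t,x)=\partial_vf(t,x,u,\sigma^{\mathsf T}\nabla u,B^uu)$ satisfies $|a|\ge\nu$.

Constants denoted by $C$ may depend on the data and on $K$, but never on $h$, $\delta$ or the networks.

**Theorem 3.1 (Logarithmic error estimate).** *Under Assumptions 1 and 2, there are $C,\delta_0>0$ such that $h+\mathrm{Loss}\le\delta\le\delta_0$ implies*
$$
\max_{0\le n\le N}\big(\mathbb E|X^*_{t_n}-X_n|^2+\mathbb E|Y^*_{t_n}-Y_n|^2\big)\le C(\log1/\delta)^{-2p}.
$$

To describe the optimal constant at time zero, put $y=u(t,x)+D$ and
$$
F(t,x,D,\zeta,v)=(\partial_t+\mathcal L^y)u+f\big(t,x,y,\sigma(t,x,y)^{\mathsf T}\nabla u+\zeta,B^yu+v\big).\tag{3.1}
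$$
By (2.2), $F$ vanishes at $(D,\zeta,v)=0$. Let $(c,k,a)$ be its gradient in $(D,\zeta,v)$ at that point. With all coefficients evaluated at $y=u$, define
$$
\mathcal AJ=\mathcal L^uJ+k\cdot\sigma^{\mathsf T}\nabla J+aB^uJ+cJ,
$$
$$
\kappa_\pm=\frac{\alpha^{\alpha-2}}{(1-\alpha)^\alpha}\left|\int_1^{1+a}|\log w|^{1-\alpha}dw\right|\int\big(K\mp\operatorname{sgn}(a)\,\beta_0\cdot\nabla u\big)^\alpha\varsigma(d\vartheta).\tag{3.2}
$$
Let $J_\pm$ be the positive solution of
$$
\partial_tJ+\mathcal AJ+\kappa_\pm J^{1-\alpha}=0\tag{3.3}
$$
with $J(T,\cdot)=0$. By this we mean the limit of the solutions with small positive terminal values, which exists by Lemma 4.1.

The largest overestimate and underestimate compatible with a tolerance $\delta$ are
$$
\omega_\pm(\delta)=\sup\{\pm(Y_0-u(0,x_0)):\ h+\mathrm{Loss}\le\delta\},
$$
where the supremum runs over $N$, $Y_0$ and the networks.

**Theorem 3.2 (Exact asymptotics).** *Under Assumptions 1 and 3,*
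$$
\lim_{\delta\downarrow0}\,(\log1/\delta)^p\,\omega_\pm(\delta)=J_\pm(0,x_0)\in(0,\infty).\tag{3.4}
$$
*Moreover, let $\epsilon\in(0,1)$ and let $h$ be sufficiently small. For every $Y_0$ satisfying*
$$
-(1-\epsilon)J_-(0,x_0)\le(\log1/h)^p\,(Y_0-u(0,x_0))\le(1-\epsilon)J_+(0,x_0),\tag{3.5}
$$
*there are networks with $\mathrm{Loss}\le h^{1-\epsilon}$.*

Thus (1.1) fails for every equation covered by Theorem 3.2, and so does any version of it with a positive power on the right. Neither theorem requires weak coupling or nondegeneracy of $\sigma$.

The last theorem concerns additive noise, which is also the form of the experiments in [17]. It needs no sign condition on $\partial_vf$.

**Theorem 3.3 (Networks without the backward input).** *Let Assumption 1 hold, with $b$ and $\sigma$ constant, $\sigma$ invertible, and $\beta=\beta(e)$. Suppose that $Z_n$ and $U_n(\cdot)$ are functions of $X_n$ alone. If $h+\mathrm{Loss}\le\delta$ and $\delta$ is sufficiently small, then*
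$$
|Y_0-u(0,x_0)|\le\delta^\chi\exp\big(C(\log1/\delta)^{\alpha/2}\big),
$$
*where*

(i) *$\chi=(1-\alpha)/(2-\alpha)$ in general;*

(ii) *$\chi=1/2$ if $Z_n=\sigma^{\mathsf T}\nabla\psi_n$ and $U_n(e)=\Delta_e\psi_n$ for a single function $\psi_n\in C^1$ at each step.*

*Neither exponent can be increased.*

The parametrization in (ii) is the one used in [7].

## 4. Barrier functions

### 4.1. The auxiliary equation

**Lemma 4.1.** *Let Assumptions 1 and 3 hold. For $0<S\le T$ and $0<\eta\le1$, equation (3.3) has a solution $J_\pm^{S,\eta}\in C_b^\infty([0,S]\times\mathbb R^d)$ equal to $\eta$ at time $S$. It satisfies*
$$
C^{-1}(\eta^\alpha+S-t)\le J^{S,\eta}_\pm(t,x)^\alpha\le C(\eta^\alpha+S-t).\tag{4.1}
$$
*For each $t<T$, it converges uniformly in $x$ to a positive limit $J_\pm(t,x)$ as $(S,\eta)\to(T,0)$.*

*Proof.* The function $\kappa=\kappa_\pm$ is in $C_b^\infty$ and is bounded away from zero. The image of $\lambda$ under $e\mapsto(1+a)^{1/\alpha}e$ is $(1+a)\lambda$. Hence $\mathcal A-c$ is the generator of an SDE with drift and diffusion in $C_b^\infty$ and jump coefficient $\beta(t,x,u,(1+a)^{1/\alpha}e)$. Each derivative of this coefficient in $(t,x)$ is $O(\rho(e))$.

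The solution of such an SDE is smooth in its starting point, and its derivatives have uniformly bounded moments of all orders [13, §3]. Its transition operators $P_{t,s}$ are therefore uniformly bounded on each $C_b^m$. Itô's formula along the SDE also gives the comparison principle for bounded smooth sub- and supersolutions, provided the nonlinearity is Lipschitz on their range.

Cut off $cJ+\kappa J^{1-\alpha}$ smoothly outside a large compact subinterval of $(0,\infty)$, and solve
$$
J(t)=\eta+\int_t^SP_{t,s}(cJ+\kappa J^{1-\alpha})(s)\,ds
$$
by Picard iteration. The highest spatial derivative enters linearly, so induction on $m$ and Gronwall's inequality bound the iterates in every $C_b^m$. Time regularity follows from the equation. Now compare $J$ with the spatially constant functions $j$ defined by $j(S)=\eta$ and
$$
-(j^\alpha)'=\alpha(\sup\kappa+\|c\|_\infty j^\alpha)\quad\text{or}\quad-(j^\alpha)'=\alpha(\inf\kappa-\|c\|_\infty j^\alpha).
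$$
This gives (4.1) and shows that the cutoff is inactive.

For convergence, let $J$ be one of these solutions. Put $G=(J^\alpha+\varepsilon(t))^{1/\alpha}$ with $\varepsilon(t)=\varepsilon_0\mathrm e^{\|c\|_\infty(S-t)}$ and $\varepsilon_0\ge0$. As a function of $J$, $G$ is concave with derivative $(G/J)^{1-\alpha}$. Therefore
$$
\partial_tG+\mathcal AG+\kappa G^{1-\alpha}\le(\varepsilon'/\alpha+c\varepsilon)G^{1-\alpha}\le0.
$$
For $t\le S\le S'$, comparison in both directions and (4.1) now give
$$
\big|J^{S,\eta}(t,x)^\alpha-J^{S',\eta'}(t,x)^\alpha\big|\le C(\eta^\alpha+\eta'^\alpha+S'-S).
$$
So the limit exists, and it is positive by (4.1). ∎

### 4.2. The generator of the scheme

For $(z,U)\in\mathcal K$ and a function $\Phi(t,x,y)$, define
$$
\begin{aligned}
\mathcal G\Phi={}&\partial_t\Phi+b\cdot\nabla\Phi-f\,\partial_y\Phi+\tfrac12\mathrm{Tr}(\sigma\sigma^{\mathsf T}\nabla^2\Phi)+\sigma z\cdot\nabla\partial_y\Phi+\tfrac12|z|^2\partial_y^2\Phi\\
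&+\int_E\big[\Phi(t,x+\beta,y+U)-\Phi-\beta\cdot\nabla\Phi-U\partial_y\Phi\big]d\lambda,
\end{aligned}
$$
where $f=f(t,x,y,z,\int U\,d\lambda)$. Write $\Phi_n=\Phi(t_n,X_n,Y_n)$, and let $\mathbb E_n$ denote conditional expectation at time $t_n$.

**Lemma 4.2.** *For $\Phi\in C_b^4$ and any controls in $\mathcal K$,*
$$
|\mathbb E_n\Phi_{n+1}-\Phi_n-h(\mathcal G\Phi)_n|\le Ch^2\|\Phi\|_{C^4}.
$$

*Proof.* Given the past, one step of (2.3) is an increment of a Lévy process. Its space-time generator $\mathcal G_n$ is $\mathcal G$ with frozen coefficients. These are uniformly bounded, with jumps $O(\rho)$, so $\|\mathcal G_n^2\Phi\|_\infty\le C\|\Phi\|_{C^4}$. Apply Dynkin's formula twice. ∎

In the spirit of [2, 10], we compare the scheme with the smooth solution. Put
$$
D=y-u(t,x),\qquad\zeta=z-\sigma^{\mathsf T}\nabla u,\qquad V(e)=U(e)-\Delta^y_eu,\qquad v=\int_EV\,d\lambda.
$$
The function $D$ has diffusion coefficient $\zeta$, jumps $V$, and drift
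$$
\mathcal GD=-F=-(\hat cD+\hat k\cdot\zeta+\hat av).\tag{4.2}
$$
Here $(\hat c,\hat k,\hat a)$ is the average of the gradient of $F$ over the segment from $0$ to $(D,\zeta,v)$. These coefficients are bounded, $\hat a\ge\inf\partial_vf$, and
$$
|\hat c-c|+|\hat k-k|+|\hat a-a|\le C(|D|+|\zeta|+|v|).\tag{4.3}
$$
Note that $\mathrm{Loss}=\mathbb ED_N^2$. Since $u$ and $f$ are bounded and the controls lie in $\mathcal K$, every moment of $D_n-D_0$ is bounded uniformly in $n$, $h$ and the controls.

### 4.3. The main estimate

Let $\varphi(r)=\exp(-r^{-q})$ for $r>0$, and $\varphi(r)=0$ for $r\le0$. This function is smooth, nondecreasing, and convex on some half-line $(-\infty,r_0]$ with $r_0>0$. It satisfies $\varphi(r)\le Cr^2$ and $|\varphi^{(j)}(r)|\le C_j(1+|r|)^{-j}$.

For $J\in C_b^\infty([0,S]\times\mathbb R^d)$ with $\inf J>0$, put
$$
R=D/J,\qquad\Phi=\varphi(R)\in C_b^\infty,\qquad\ell=R^{-q}\quad(R>0).
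$$

**Lemma 4.3.** *Let Assumption 1 hold.*

(i) *Under Assumption 2, take $J=\mathrm e^{M(T-t)}$ with $M$ sufficiently large. Then $\inf_{\mathcal K}\mathcal G\Phi\ge0$ for all sufficiently small $R>0$, uniformly in $(t,x)$.*

(ii) *Under Assumption 3, for any $J$ as above, uniformly in $(t,x)$ as $R\downarrow0$,*
$$
\inf_{\mathcal K}\mathcal G\Phi=-\frac{q\ell\,\Phi}{J}\Big(\partial_tJ+\mathcal AJ+\kappa_+J^{1-\alpha}+o(1)\Big).\tag{4.4}
$$
*The same expansion holds for $\mathcal G\Phi$ under a Borel choice of control for which $D+V(e)>0$ for all $e$.*

*Proof.* **Step 1: an identity.** Write $J_e=J+\Delta_e^yJ$. The diffusion coefficient and the jumps of $R$ are
$$
\tilde\zeta=\frac{\zeta-R\sigma^{\mathsf T}\nabla J}{J},\qquad\tilde V=\frac{V-R\Delta^y_eJ}{J_e}.
$$
The product rule for $D=RJ$ reads
$$
\mathcal GD=J\,\mathcal GR+R\,\mathcal GJ+\tilde\zeta\cdot\sigma^{\mathsf T}\nabla J+\int_E\tilde V\,\Delta^y_eJ\,d\lambda.
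$$
Let $s=\varphi'(R)/\varphi(R)=qR^{-q-1}$. Since $(q+1)\alpha=q$,
$$
sR=q\ell,\qquad s^\alpha=q^\alpha\ell.\tag{4.5}
$$
Put $w(e)=s\tilde V(e)$, $\xi_e=(1+\hat a)J_e/J$ and $H_R(w)=\varphi(R+w/s)/\varphi(R)$. Let $\hat{\mathcal A}$ be $\mathcal A$ with $(u,c,k,a)$ replaced by $(y,\hat c,\hat k,\hat a)$. Combining the product rule, (4.2) and the chain rule gives
$$
\frac{\mathcal G\Phi}{\Phi}=-\frac{q\ell}{J}(\partial_tJ+\hat{\mathcal A}J)+I_1+I_2,\tag{4.6}
$$
where
$$
I_1=\frac{\varphi''(R)}{2\varphi(R)}|\tilde\zeta|^2-s\tilde\zeta\cdot\Big(\hat k+\frac{\sigma^{\mathsf T}\nabla J}{J}\Big),\qquad I_2=\int_E\big[H_R(w)-1-\xi_ew\big]d\lambda.
$$

**Step 2: lower bounds.** For small $R$ we have $\varphi''/\varphi\ge s^2/2$, so $I_1\ge s^2|\tilde\zeta|^2/8-C$.

The constraint on $U$ gives $|w|\le Cs\rho$. Furthermore, $H_R\ge0$, $H_R(0)=1$, and
$$
H_R(w)=\exp\big(\ell-\ell(1+w/(q\ell))^{-q}\big)\qquad(w>-q\ell).
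$$
Hence $H_R\to\exp$ locally in $C^1$ as $R\downarrow0$. The function $H_R$ is convex as long as $R+w/s\le r_0$. Beyond that point it is at least $\varphi(r_0)\mathrm e^\ell$, whereas $w\le C\ell^{1/\alpha}$. So for each $A$ there is $w_0\ge1$ such that, for small $R$, $H_R(w)\ge Aw$ for all admissible $w\ge w_0$.

Take $A=1+\sup\xi_e$, and consider the ranges $w\le-1$, $-1\le w\le w_0$ and $w\ge w_0$ separately. We obtain
$$
H_R(w)-1-\xi_ew\ge c_0|w|-C(1\wedge|w|),\qquad c_0=1\wedge\inf\xi_e.\tag{4.7}
$$
Here $c_0\ge0$ under Assumption 2, and $c_0>0$ under Assumption 3. By (2.1) and (4.5),
$$
I_1+I_2\ge\tfrac18s^2|\tilde\zeta|^2+c_0\int_E|w|\,d\lambda-C\ell.\tag{4.8}
$$

If $J=\mathrm e^{M(T-t)}$, then $\nabla J=0$, $\xi_e=1+\hat a$ and $|w|\le2Ks\rho$. The constant in (4.8) is then independent of $M$. Thus (4.6) gives $\mathcal G\Phi/\Phi\ge(qM-C)\ell$, which proves (i).

**Step 3: the limit.** For (ii) it suffices to consider controls with $\mathcal G\Phi\le C'\ell\Phi$, where $C'$ is a fixed large constant. For these, (4.6) and (4.8) give
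$$
s^2|\tilde\zeta|^2+\int_E|w|\,d\lambda\le C\ell.\tag{4.9}
$$
Hence $|\zeta|+|v|\le CR$. By (4.3), $\hat a=a+o(1)$ and $\hat{\mathcal A}J=\mathcal AJ+o(1)$.

Substitute $e=r\vartheta/s$ in $I_2$, which produces a factor $s^\alpha$. For $r$ in a compact subset of $(0,\infty)$, we have $\xi_e\to1+a$ uniformly. The interval of admissible values of $w$ converges uniformly to
$$
\frac rJ\,\big[-K-\beta_0\cdot\nabla u,\ K-\beta_0\cdot\nabla u\big].
$$
The integrand converges on these intervals to $-Q(w)$, where $Q(w)=(1+a)w-\mathrm e^w+1$. The concave function $Q$ is largest at the point of the interval closest to $\log(1+a)$, namely
$$
w_*=\operatorname{sgn}(a)\Big(\frac{mr}{J}\wedge|\log(1+a)|\Big),\qquad m=K-\operatorname{sgn}(a)\beta_0\cdot\nabla u.
$$
A change of variable and two integrations by parts give
$$
\int_0^\infty Q(w_*)\,\frac{dr}{r^{1+\alpha}}=\frac{(m/J)^\alpha}{\alpha(1-\alpha)}\left|\int_1^{1+a}|\log w|^{1-\alpha}dw\right|.
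$$
By (4.7), the integrand of $I_2$ is at least $-C(1\wedge r)$, which controls small and large $r$ uniformly. Using (4.5) and (3.2), we conclude that
$$
I_2\ge-q\ell\,\big(\kappa_+J^{-\alpha}+o(1)\big).
$$
Together with $I_1\ge-C$, this proves the inequality "$\ge$" in (4.4).

For the converse, take $\tilde\zeta=0$, and let $w(e)$ be the admissible value closest to $\log(1+a)$. For small $R$, Assumption 1(iii) shows that $\tilde\zeta=0$ and $w=0$ are admissible. Hence $|w|\le C(1\wedge s\rho)$, and (4.9) holds. The rescaled integrand is now bounded in absolute value by $C(1\wedge r)$, so the preceding computation holds with equality. Finally, $|\tilde V|\le C/s<R$ by (4.5), which gives $D+V=J_e(R+\tilde V)>0$. ∎

## 5. Error estimates for networks with the backward input

The substitution $(y,z,U,u)\mapsto-(y,z,U,u)$ preserves the assumptions and the operator $\mathcal A$, and it exchanges $\kappa_+$ and $\kappa_-$. So Lemma 4.3 also applies to $\varphi(-D/J)$, with $\kappa_-$ in place of $\kappa_+$.

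### 5.1. Upper bounds

Suppose that $J$ is defined on $[0,T]$ and that $\inf_{\mathcal K}\mathcal G\Phi\ge0$ for $0<R\le r_1$. If $R\le0$, then $\Phi$ and its derivatives vanish, and the jump term gives $\mathcal G\Phi\ge0$. If $R\ge r_1$, then $\Phi\ge\varphi(r_1)$ and $\mathcal G\Phi$ is bounded. Hence $\mathcal G\Phi\ge-C\Phi$ everywhere, for every control.

Lemma 4.2 now gives $\mathbb E\Phi_{n+1}\ge(1-Ch)\mathbb E\Phi_n-Ch^2$. Since $\Phi_N\le CD_N^2$, for small $\delta$ we get
$$
\max_n\mathbb E\Phi_n\le C(h+\mathrm{Loss})\le C\delta.\tag{5.1}
$$
At $n=0$ this says that
$$
D_0\le J(0,x_0)\Big(\log\frac1{C\delta}\Big)^{-p}.\tag{5.2}
$$

*Proof of Theorem 3.1.* Take $J$ from Lemma 4.3(i), and put $L=\log1/\delta$. By (5.2) and symmetry, $|D_0|\le C$, so $\mathbb ED_n^4\le C$. By (5.1), symmetry and Markov's inequality,
$$
\mathbb P\big(|D_n|>\|J\|_\infty(L/2)^{-p}\big)\le C\delta^{1/2}.
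$$
Hence $\mathbb ED_n^2\le CL^{-2p}+C\delta^{1/4}\le CL^{-2p}$.

The process $X^*$ solves the Lipschitz SDE obtained by setting $y=u(t,x)$. The sequence $X_n$ is its Euler scheme, with drift and diffusion perturbed by $O(|D_n|)$ and jumps perturbed by $O(|D_n|\rho)$. The Itô isometry and Gronwall's inequality give $\mathbb E|X^*_{t_n}-X_n|^2\le C(h+L^{-2p})$. Finally, $|Y^*_{t_n}-Y_n|\le C|X^*_{t_n}-X_n|+|D_n|$. ∎

*Proof of the upper bound in (3.4).* For $\theta>0$, the function $J=\theta J_\pm^{S,\eta}$ satisfies
$$
\partial_tJ+\mathcal AJ+\kappa_\pm J^{1-\alpha}=(1-\theta^\alpha)\kappa_\pm J^{1-\alpha}.\tag{5.3}
$$
Take $S=T$ and $\theta>1$. The right side is then negative and bounded away from zero, so Lemma 4.3(ii) allows us to use (5.2). Thus
$$
\limsup_{\delta\downarrow0}\,(\log1/\delta)^p\omega_\pm(\delta)\le\theta J_\pm^{T,\eta}(0,x_0).
$$
Let $\theta\downarrow1$ and $\eta\downarrow0$. ∎

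### 5.2. Networks with small loss and large error

We first reduce the construction to Borel feedback controls.

**Lemma 5.1.** *Fix $N$ and $Y_0$. The loss of any Borel feedback controls with values in $\mathcal K$ is a limit of losses of projected ReLU networks.*

*Proof.* ReLU networks approximate continuous functions uniformly on compact sets [14]. By Lusin's theorem, they approximate Borel functions in measure for every finite Borel measure.

Replace the controls one at a time, starting from the last step. At step $n$, approximate in measure with respect to $\mathrm{Law}(X_n,Y_n)\otimes\rho\lambda$, and project onto $\mathcal K$. Dominated convergence gives convergence of $Y_{n+1}$ in $L^2$. The later controls are already projected networks. They are therefore continuous in $(x,y)$, with $U$ viewed in $L^1(\lambda)\cap L^2(\lambda)$. Hence $(X_N,Y_N)$ converges in probability. The fourth moment of $D_N$ is uniformly bounded, so the loss converges. ∎

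*Completion of the proof of Theorem 3.2.* Put $L=\log1/h$, and let $Y_0$ satisfy (3.5). We use one control until time $S=T-\tau$ and another afterwards. The parameters are chosen small in the order $\tau$, $\eta$, $h$.

**First stage.** Let $\bar J_\pm=(1-\epsilon/2)J_\pm^{S,\eta}$ and
$$
\bar\Phi=\varphi(D/\bar J_+)+\varphi(-D/\bar J_-).
$$
By Lemma 4.1, $\bar J_\pm(0,x_0)\ge(1-\epsilon)J_\pm(0,x_0)$ for all small $\tau$ and $\eta$. So $\bar\Phi_0\le\mathrm e^{-L}=h$.

Where $D$ is small and nonzero, use the control of Lemma 4.3(ii) corresponding to its sign. No jump changes that sign, so the other summand of $\bar\Phi$ contributes nothing to $\mathcal G\bar\Phi$. By (4.4) and (5.3) with $\theta<1$, we have $\mathcal G\bar\Phi\le0$ there.

Elsewhere take $\zeta=0$ and $V=0$. Then $\mathcal G\bar\Phi=0$ at $D=0$, and $\bar\Phi$ is bounded away from zero on the remaining region. Thus $\mathcal G\bar\Phi\le C\bar\Phi$ everywhere.

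Let $t_{n_0}$ be the last grid point in $[0,S]$. Lemma 4.2 gives $\mathbb E\bar\Phi_{n_0}\le Ch$. For small $h$ we have $\bar J_\pm(t_{n_0},\cdot)\le\eta$, so Markov's inequality yields
$$
\mathbb P\big(|D_{n_0}|>\eta(\epsilon L/2)^{-p}\big)\le Ch^{1-\epsilon/2}.\tag{5.4}
$$

**Second stage.** Define $s$ and $\Lambda$ by
$$
\Lambda=\lambda(|e|>1/s)=\frac{64L}{\nu^2\tau}.
$$
Then $s=C_\tau L^{1/\alpha}$, with $C_\tau$ independent of $\eta$. For $t\ge t_{n_0}$, write $w=sD$ and take
$$
\zeta=0,\qquad V(e)=\frac{\nu}{4s}\operatorname{sgn}(a)\tanh(w)\,\mathbf 1_{\{|e|>1/s\}}.
$$
This control is admissible because $|V|\le\nu\rho/4$. Put
$$
\Psi=\mathrm e^{-2L(T-t)/\tau}(\cosh w-1).
$$
On $\{\Psi\le2\}$ we have $|w|\le2L+3$ for small $h$, so $|D|+|v|\le CL/s\to0$. By (4.3), $\hat a\operatorname{sgn}(a)\ge\nu/2$ on this set. Let $C_1\ge1$ bound $|\hat c|$. Then (4.2) and Taylor's formula give
$$
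\mathcal G\cosh w\le C_1w\sinh w-\frac{\nu^2\Lambda}{8}\tanh w\sinh w+\frac{\nu^2\Lambda}{16}\tanh^2w\cosh w.
$$
We use the inequalities $|w|\le(1+|w|)|\tanh w|$ and $\tanh w\sinh w\ge\cosh w-1$. For $\tau\le1/(2C_1)$ and $L\ge2$, they give
$$
\mathcal G\cosh w\le-\Big(\frac{4L}\tau-C_1(2L+4)\Big)\tanh w\sinh w\le-\frac{2L}{\tau}(\cosh w-1).
$$
Hence $\mathcal G\Psi\le0$ on $\{\Psi\le2\}$.

Let $\psi$ be a smooth, concave, nondecreasing function that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. The function $\Theta=\psi(\Psi)$ satisfies
$$
\mathcal G\Theta\le\psi'(\Psi)\,\mathcal G\Psi\le0,\qquad\|\Theta\|_{C^4}\le CL^{4/\alpha},\qquad\Theta_N\ge1\wedge D_N^2.
$$
Choose $\eta$ so that $C_\tau\eta(2/\epsilon)^p\le1$. Since $1/\alpha-p=1$, outside the event in (5.4) we have $s|D_{n_0}|\le L$, and so $\Theta_{n_0}\le\mathrm e^{-2L+L}=h$. Lemma 4.2 gives
$$
\mathbb E(1\wedge D_N^2)\le\mathbb E\Theta_{n_0}+ChL^{4/\alpha}\le Ch^{1-\epsilon/2}.
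$$
All moments of $D_N$ are bounded. Hölder's inequality on $\{|D_N|>1\}$ therefore gives $\mathbb ED_N^2\le\frac12h^{1-\epsilon}$ for small $h$. By Lemma 5.1, there are networks with loss at most $h^{1-\epsilon}$.

Finally, given $\delta$, take the largest step $h=T/N$ with $2h^{1-\epsilon}\le\delta$. Then $\log1/h\sim(1-\epsilon)^{-1}\log1/\delta$, and so
$$
\liminf_{\delta\downarrow0}\,(\log1/\delta)^p\omega_\pm(\delta)\ge(1-\epsilon)^{1+p}J_\pm(0,x_0).
$$
Letting $\epsilon\downarrow0$ proves (3.4). ∎

## 6. Error estimates for networks without the backward input

In the setting of Theorem 3.3, $X^*$ is a Lévy process and $X_n=X^*_{t_n}$. Write $\|\cdot\|$ for the norm of $L^2(\lambda)$, and put
$$
P\psi(x)=\mathbb E\psi(x+X_1-x_0),\qquad\mathcal E\psi=|\sigma^{\mathsf T}\nabla\psi|^2+\|\Delta_\cdot\psi\|^2.
$$
Let $\psi$ be bounded and Borel. By Gaussian integration by parts and the Mecke formula, the orthogonal projection of $\psi(x+X_1-x_0)$ onto the variables $z\cdot\Delta W_0+\int U\,d\tilde\mu_0$ has coefficients $z=\sigma^{\mathsf T}\nabla P\psi(x)$ and $U=\Delta_\cdot P\psi(x)$. Bessel's inequality gives, for any $z$ and $U\in L^2(\lambda)$,
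$$
\operatorname{Var}\Big(z\cdot\Delta W_0+\int U\,d\tilde\mu_0-\psi(x+X_1-x_0)\Big)\ge h\big(|z-\sigma^{\mathsf T}\nabla P\psi(x)|^2+\|U-\Delta_\cdot P\psi(x)\|^2\big).\tag{6.1}
$$

The next lemma uses the diffusion to control the small jumps.

**Lemma 6.1.** *For $\psi\in C^1$ with bounded gradient, $0<t\le T$ and $L\ge1$,*
$$
\mathbb E\Big(\int_E|\Delta_e\psi(X_t^*)|\,d\lambda\Big)^2\le C(L/t)^{\alpha/2}\,\mathbb E\,\mathcal E\psi(X^*_t)+C\mathrm e^{-L}\|\nabla\psi\|_\infty^2.
$$

*Proof.* Split the integral at $|e|=c_1\sqrt{t/L}$, with $c_1$ small. By Cauchy–Schwarz, the large jumps are bounded by the first term.

For a small jump and $\theta\in[0,1]$, put $z=\theta\beta(e)$. Then $m=|\sigma^{-1}z|/\sqrt t\le(8L)^{-1/2}$. Shifting $W_t$ gives
$$
\mathbb E|\nabla\psi(X_t^*+z)|^2=\mathbb E\big[M|\nabla\psi(X^*_t)|^2\big],\qquad M=\exp(mG-m^2/2),
$$
where $G$ is a standard normal variable. Moreover,
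$$
\mathbb E[M;M>\mathrm e]=\mathbb P(mG+m^2/2>1)\le\mathrm e^{-L}.
$$
The shifted expectation is therefore at most $\mathrm e\,\mathbb E|\nabla\psi(X^*_t)|^2+\mathrm e^{-L}\|\nabla\psi\|_\infty^2$. To finish, use $|\Delta_e\psi(x)|\le C\rho(e)\int_0^1|\nabla\psi(x+\theta\beta(e))|\,d\theta$ and Cauchy–Schwarz for the finite measure $\rho\lambda$. ∎

*Proof of Theorem 3.3.* We regard $Z_n,U_n,\Gamma_n$ as functions of $x$. Inside expectations, a function with index $n$ is evaluated at $X_n$. Put $L=\log1/\delta$.

**Step 1: a small loss forces $Y_n$ to be almost a function of $X_n$.** For small $h$, define bounded functions $\hat u_n$ by
$$
\hat u_N=g,\qquad\hat u_n=P\hat u_{n+1}+hf(t_n,\cdot,\hat u_n,Z_n,\Gamma_n).
$$
Put $A_n=Y_n-\hat u_n(X_n)$ and
$$
\varepsilon_n=|Z_n-\sigma^{\mathsf T}\nabla P\hat u_{n+1}|^2+\|U_n-\Delta_\cdot P\hat u_{n+1}\|^2.
$$
Since the controls do not depend on $Y_n$, we have $|\mathbb E_nA_{n+1}-A_n|\le Ch|A_n|$. By (6.1),
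$$
\mathbb EA_{n+1}^2\ge(1-Ch)\mathbb EA_n^2+h\,\mathbb E\varepsilon_n.
$$
As $\mathbb EA_N^2=\mathrm{Loss}$, it follows that
$$
A_0^2+h\sum_{n<N}\mathbb E\varepsilon_n\le C\delta.\tag{6.2}
$$

**Step 2: the equation for $\hat u_n-u$.** Put
$$
\bar u_n=Pu(t_{n+1},\cdot),\qquad w_n=\hat u_n-u(t_n,\cdot),\qquad\bar w_n=Pw_{n+1},\qquad Q_n=(w_n-\bar w_n)/h,
$$
and let $\zeta_n=Z_n-\sigma^{\mathsf T}\nabla\bar u_n$ and $V_n=U_n-\Delta_\cdot\bar u_n$. Then
$$
\varepsilon_n=|\zeta_n-\sigma^{\mathsf T}\nabla\bar w_n|^2+\|V_n-\Delta_\cdot\bar w_n\|^2.
$$
Smoothness of $u$ gives $u(t_n,\cdot)=\bar u_n+hf(t_n,\cdot,u,\sigma^{\mathsf T}\nabla\bar u_n,B\bar u_n)+O(h^2)$. Hence $|Q_n|\le C$ and
$$
|Q_n|\le C\Big(|w_n|+|\zeta_n|+\int_E|V_n|\,d\lambda+h\Big).\tag{6.3}
$$
We also have $\bar w_n=h\sum_{n<j<N}P^{j-n}Q_j$ and the Gaussian bound $\|\nabla P^j\psi\|_\infty\le C(jh)^{-1/2}\|\psi\|_\infty$. So $\|\nabla\bar w_n\|_\infty\le C$.

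In case (i), it follows that $|V_n-\Delta_\cdot\bar w_n|\le C\rho$. Use this bound for $|e|\le\delta^{1/(2-\alpha)}$ and Cauchy–Schwarz for larger $e$. We get
$$
\Big(\int_E|V_n-\Delta_e\bar w_n|\,d\lambda\Big)^2\le C\delta^{2\chi}(1+\varepsilon_n/\delta).
$$
We then apply Lemma 6.1 to $\bar w_n$.

In case (ii), $V_n=\Delta_\cdot(\psi_n-\bar u_n)$, and we apply Lemma 6.1 directly to $\psi_n-\bar u_n$. Its gradient is bounded because $|Z_n|\le K$, and $\mathcal E(\psi_n-\bar u_n)\le2\varepsilon_n+2\mathcal E\bar w_n$.

In both cases, (6.3) yields, for $n\ge1$ and $\Lambda_n=(TL/t_n)^{\alpha/2}$,
$$
\mathbb EQ_n^2\le C\Lambda_n\Big(\mathbb Ew_n^2+\mathbb E\,\mathcal E\bar w_n+\delta^{2\chi}(1+\mathbb E\varepsilon_n/\delta)\Big).\tag{6.4}
$$

**Step 3: an energy estimate.** We have $w_n^2\le\bar w_n^2+2h|w_nQ_n|$. Inequality (6.1) with $z=0$ and $U=0$ gives $\mathbb E\bar w_n^2\le\mathbb Ew_{n+1}^2-h\,\mathbb E\,\mathcal E\bar w_n$. By Young's inequality and (6.4),
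$$
(1-Ch\Lambda_n)\,\mathbb Ew_n^2\le\mathbb Ew_{n+1}^2+h\,\delta^{2\chi}(1+\mathbb E\varepsilon_n/\delta).
$$
Since $h\le\mathrm e^{-L}$, the numbers $h\Lambda_n\le Ch^{1-\alpha/2}L^{\alpha/2}$ are uniformly small. Their sum is at most $CL^{\alpha/2}$. Using $w_N=0$ and (6.2), we obtain $\mathbb Ew_1^2\le C\delta^{2\chi}\exp(CL^{\alpha/2})$. The estimate now follows from
$$
|Y_0-u(0,x_0)|\le|A_0|+\mathbb E|w_1|+Ch.
$$
Optimality of the exponents is shown in Section 7.1. ∎

## 7. Explicit examples

Take $b=0$, $\sigma=I$, $\beta(e)=e(1+|e|^\alpha)^{-1/\alpha}$, $g=0$, and $f=av$ with a constant $a\ne0$. Then $u=0$ solves (2.2), and
$$
Y_{n+1}=Y_n-ah\Gamma_n+Z_n\cdot\Delta W_n+\int_EU_n\,d\tilde\mu_n,\qquad\mathrm{Loss}=\mathbb EY_N^2.\tag{7.1}
$$

### 7.1. The three architectures

If $a>-1$, then $\kappa_\pm=\kappa$ is constant, and Theorem 3.2 gives
$$
\omega_\pm(\delta)\sim(\alpha\kappa T)^{1/\alpha}(\log1/\delta)^{-p}.
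$$

For controls that do not depend on $Y$, take $Z_n=0$, $U_n(e)=K|e|\mathbf 1_{\{|e|\le r\}}$ with $r<1$, and $Y_0=aT\int U_0\,d\lambda$. For every $h$,
$$
|Y_0|=\frac{|a|TK|\varsigma|}{1-\alpha}\,r^{1-\alpha},\qquad\mathrm{Loss}=\frac{TK^2|\varsigma|}{2-\alpha}\,r^{2-\alpha}.
$$
These controls can be approximated by networks in $e$ alone, as in Lemma 5.1. Letting $r\downarrow0$ with $h\le r^2$ shows that the exponent in Theorem 3.3(i) is optimal. For (ii), the choice $\psi_n=0$ gives $\mathrm{Loss}=Y_0^2$.

For instance, let $d=1$, $\lambda(de)=|e|^{-3/2}de$ and $a=K=T=1$. The worst errors for this one equation are as follows.

| Architecture | Worst error when $h+\mathrm{Loss}\le\delta$ |
|---|---|
| Two networks with input $(X,Y)$ | $\sim16\big(\int_1^2\sqrt{\log w}\,dw\big)^2/\log(1/\delta)\approx5.62/\log(1/\delta)$ |
| Two networks with input $X$ | $\delta^{1/3+o(1)}$ |
| One network with input $X$ | $\delta^{1/2+o(1)}$ |

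### 7.2. The threshold in Assumption 2 is sharp

Let $a<-1$. We show that $\omega_\pm(\delta)$ does not tend to zero, although Theorem 3.3 still applies.

Take $z=0$ and $U=-\operatorname{sgn}(y)(K\rho\wedge|y|)$. Put $m(r)=\int(K\rho\wedge r)\,d\lambda$. This function is nondecreasing, and by (2.1) it is a constant multiple of $r^{1-\alpha}$ for $r\le K$. Let
$$
j(t)=\big(\eta^\alpha+\alpha c_2(T-t)\big)^{1/\alpha},\qquad\Phi=\varphi(|y|-j(t))\in C_b^\infty.
$$
Jumps do not increase $|y|$. So for a small $c_2>0$ independent of $\eta\in(0,K/2]$,
$$
\mathcal G\Phi\le\varphi'(|y|-j)\big(c_2j^{1-\alpha}+(1+a)m(j)\big)\le0.
$$
Start from $Y_0=\pm(\alpha c_2T)^{1/\alpha}$. Then $\Phi_0=0$, and Lemma 4.2 gives $\mathbb E\Phi_N\le C_\eta h$. Thus $\mathbb P(|Y_N|>2\eta)\to0$ as $h\to0$, and the moment bounds give $\limsup_{h\to0}\mathrm{Loss}\le4\eta^2$. Since $\eta$ is arbitrary, Lemma 5.1 shows that $\omega_\pm(\delta)\ge(\alpha c_2T)^{1/\alpha}$ for every $\delta>0$.

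### 7.3. The bound on the jump integrand is necessary

Consider (7.1) with any Lévy measure $\lambda$, any bounded weight $\gamma$, and $\Gamma_n=\int U_n\gamma\,d\lambda$. Allow all $U_n\in L^2(\lambda)$ for which this integral exists. One step of dynamic programming gives
$$
\inf_U\Big\{\Big(y-ah\int_EU\gamma\,d\lambda\Big)^2+h\|U\|^2\Big\}=\frac{y^2}{1+a^2h\|\gamma\|^2}.
$$
The infimum is approached by multiples of $y\gamma\mathbf 1_{\{|e|>r\}}$. The infimum of the loss for a given $Y_0$ is therefore $Y_0^2(1+a^2h\|\gamma\|^2)^{-N}$. This is the familiar computation from variance-optimal hedging [16].

If $\gamma\notin L^2(\lambda)$, the infimum is zero for every $Y_0$. If stable jumps are truncated at level $r$ and $\gamma\equiv1$, the best constant in $Y_0^2\le C\,\mathrm{Loss}$ tends to $\exp(a^2T|\varsigma|r^{-\alpha}/\alpha)$ as $h\to0$.

## 8. Concluding remarks

When the nonlinearity acts on the full jump operator, the accuracy guaranteed by the terminal loss depends on the architecture. With two clipped networks that receive $(X,Y)$, it is logarithmic, and its exact constant is given by (3.3). For additive elliptic noise, removing the input $Y$ gives a Hölder estimate. Deriving both controls from one network then recovers the usual exponent $1/2$.

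These are worst-case statements over all networks with a small loss. They do not say which of these networks stochastic gradient descent finds, nor how fast exact minimizers converge. We have also assumed smooth data and jumps of finite variation. Jumps of infinite variation, and a version of Theorem 3.3 for coupled systems, remain to be studied.
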